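\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[Improved estimation from dependent observations]{Improved estimation for exponential distributions from arbitrarily dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a mean vector when the marginal distributions belong to Hudson's exponential family and the joint distribution is unknown. For $d\ge2$ independent components, Kologrivova and Pchelintsev reduced the quadratic risk of the unbiased estimate by $(d-1)^2a^{*2}$, where $a^*$ is a lower bound for an inverse moment. We remove the independence assumption and keep more than the fraction $e^{-2}$ of this gain in every dimension $d\ge2$. A second explicit estimate gains $(d^2-\frac32d-O(1))a^{*2}$ under every joint distribution. For large $d$ this exceeds the gain known under independence, and the coefficient of $a^{*2}$ is optimal up to a bounded term. We also treat unrestricted parameters. For normal marginals with a given graph of possible dependences, improvement is possible if and only if the vertices cannot be covered by two cliques.

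\bigskip
\noindent Keywords: Exponential distributions, dependent observations, shrinkage estimator, quadratic risk, dependency graph, Lov\'asz number

\bigskip
\noindent AMS Subject Classification: 62F10, 62C15, 62J07
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe $X=(X_1,\dots,X_d)$ and know only the form of the marginal densities,
\begin{equation}\label{den}
f_{\theta_i}(x)=\exp\{\theta_i b(x)-\psi(\theta_i)\}k(x),\qquad x\in\cX,\quad i=1,\dots,d .
\end{equation}
Here $\cX$ is an open interval and $b'=1/a$ for a positive continuous function $a$. We work in Hudson's class \cite{Hudson}: for all parameter values considered, $X_i$ has finite variance and
\begin{equation}\label{id}
\E (X_i-\theta_i)g(X_i)=\E\, a(X_i)g'(X_i)
\end{equation}
whenever $g$ is locally absolutely continuous and $\E|a(X_i)g'(X_i)|<\infty$. In particular, $\E X_i=\theta_i$. The normal and Gamma distributions with unit scale are the main examples.

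Denote by $\cP(\theta)$ the set of all joint distributions with these marginals. We wish to estimate $\theta\in\Theta\subset\R^d$ without knowing which $P\in\cP(\theta)$ generated the data. The risk of an estimate $\delta$ and its gain over the unbiased estimate $X$ are
\[
\cR_P(\theta,\delta)=\E_P\norm{\delta-\theta}^2,\qquad
\Delta_P(\theta,\delta)=\cR_P(\theta,X)-\cR_P(\theta,\delta).
\]
Throughout, $Y_i=b(X_i)$, $Y=(Y_1,\dots,Y_d)$ and $S=\norm{Y}^2$.

Stein \cite{Stein} and James and Stein \cite{JS} obtained a positive gain for $d\ge3$ independent normal observations. Hudson \cite{Hudson} did so for the whole class \eqref{den}--\eqref{id} with the estimate $X-(d-2)Y/S$. Further estimates for independent components are given in \cite{Berger,GHT}. The results for dependent components that we know of use more than the marginals. They assume joint normality with a trace condition \cite{Bock}, conditional normality \cite{Pch}, a location model with a given error distribution \cite{Brown66}, a multivariate exponential family \cite{Chou}, or bounds on a Stein kernel or a zero-bias coupling \cite{FGRS}.

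The closest work is that of Kologrivova and Pchelintsev \cite{KP}. Write $\E^0_\theta$ for expectation under the product of the densities \eqref{den}, and consider the condition

\smallskip
\noindent $\mathbf{C}$: \emph{for some $a^*>0$ one has $\alpha(\theta):=\E^0_\theta S^{-1/2}\ge a^*$ for all $\theta\in\Theta$.}
\smallskip

\noindent For $d\ge2$ independent components, Theorem 2.1 of \cite{KP} shows that
\begin{equation}\label{KPest}
\delta^*=X-\frac{c}{\sqrt S}\,Y
\end{equation}
has gain $2c(d-1)\alpha(\theta)-c^2$. Under $\mathbf C$, the choice $c=(d-1)a^*$ therefore guarantees the gain $(d-1)^2a^{*2}$. Dependent observations are a stated aim of \cite{KP}, and independence is not listed in that theorem. Its proof, however, applies \eqref{id} with the other components held fixed, and Example 1 below shows that the conclusion can fail under dependence.

Our purpose is to obtain such a guarantee for all $P\in\cP(\theta)$ and to find its best possible size. Condition $\mathbf C$, as written above, involves only the marginals and $\Theta$, so it does not restrict the dependence.

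Sect.~2 contains three theorems. Theorem~\ref{Th1} covers components split into $m$ groups with independence inside each group. For $m=1$ it gives the estimate and the guarantee of \cite{KP}, and for $m=d$ it assumes nothing about the dependence. Theorem~\ref{Th2} replaces $(d-1)^2$ by $d^2-\frac32d-O(1)$ under arbitrary dependence, and shows that this is optimal even for independent components. Theorem~\ref{Th3} removes condition $\mathbf C$ when some pairs of components are known to be independent. Sect.~3 applies the results to particular distributions.

\section{Main results}

Taking compactly supported $g$ in \eqref{id} gives $(af_{\theta_i})'=(\theta_i-x)f_{\theta_i}$. The density of $Y_i$ at $y=b(x)$ is $a(x)f_{\theta_i}(x)$, so its logarithmic derivative in $y$ is the decreasing function $\theta_i-b^{-1}(y)$. Thus \emph{each $Y_i$ has a log-concave density}. Such a density is bounded and has moments of all orders.

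Let $I_1,\dots,I_m$ be a partition of $\{1,\dots,d\}$ into nonempty groups. Splitting dependent variables into independent groups is a familiar device for concentration inequalities \cite{Janson}. Put
\[
n_j=|I_j|,\qquad \beta_j=\frac{n_j}{d},\qquad
R_j=\Bigl(\frac1{\beta_j}\sum_{i\in I_j}Y_i^2\Bigr)^{1/2},\qquad
\lambda=\Bigl(1-\frac1d\Bigr)^m a^* .
\]
For $0<\beta\le1$ set
\[
h_\beta(r)=\frac{r^{1-\beta}-(1-\beta)r}{\beta}\quad(0<r\le1),\qquad h_\beta(r)=1\quad(r\ge1).
\]
For $c>0$, our first estimate is
\begin{equation}\label{est1}
\delta^{(1)}_i=X_i-c\,h_{\beta_j}(\lambda R_j)\frac{Y_i}{R_j},\qquad i\in I_j .
\end{equation}
Since $h_1\equiv1$, it coincides with \eqref{KPest} when $m=1$.

\begin{thm}\label{Th1}
Let $d\ge2$ and let $\mathbf C$ hold. Let $\theta\in\Theta$, and let $P\in\cP(\theta)$ be any distribution under which the components inside each group are mutually independent. Put $\kappa=(1-1/d)^{m-1}$, so that $\kappa>1/e$. Then

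a) $\Delta_P(\theta,\delta^{(1)})\ge 2c\lambda\bigl[m(d-1)(\alpha(\theta)/\lambda)^{1/m}-(m-1)d\bigr]-c^2$;

b) the gain is positive for all $0<c<2\kappa(d-1)a^*$;

c) for $c=\kappa(d-1)a^*$ the gain is at least $\kappa^2(d-1)^2a^{*2}$.

\noindent For $m=d$ these statements hold for every $P\in\cP(\theta)$.
\end{thm}

{\bf Proof.}
On $(0,1)$ we have $h_\beta'(r)=\beta^{-1}(1-\beta)(r^{-\beta}-1)\ge0$. Hence $0\le h_\beta\le1$ and
\begin{equation}\label{sq}
\|\delta^{(1)}-X\|^2=c^2\sum_{j=1}^m\beta_jh^2_{\beta_j}(\lambda R_j)\le c^2 .
\end{equation}

Fix a group and drop the index $j$. With $R=\norm y/\sqrt\beta$, the vector field $y\mapsto h_\beta(\lambda R)y/R$ on $\R^n$ has divergence $\lambda D(\lambda R)$, where $D(r)=h_\beta'(r)+(n-1)h_\beta(r)/r$. We claim that
\begin{equation}\label{div}
D(r)\ge(d-1)r^{-\beta}-(d-n),\qquad r>0 .
\end{equation}
For $r\le1$ this is an equality, because $n/\beta=d$. For $r>1$ put $t=r^{-\beta}<1$. Bernoulli's inequality and the bound $(n-1)/\beta\le d-1$ give
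\[
D(r)=(n-1)t^{1/\beta}\ge n-1-\frac{n-1}{\beta}(1-t)\ge n-1-(d-1)(1-t),
\]
which is \eqref{div}.

The field is bounded and is absolutely continuous on almost every line parallel to a coordinate axis. For $n=1$ this uses $\beta<1$, which gives $h_\beta(0+)=0$. Its partial derivatives are $O(1+\norm y^{-\beta})$. As $\beta<n$, they are integrable against a bounded probability density on $\R^n$. The components of the group are independent, so \eqref{id} applies to each of them conditionally on the rest of that group. Summing over all groups and using \eqref{sq} and \eqref{div}, we get
\begin{equation}\label{gain1}
\Delta_P(\theta,\delta^{(1)})\ge2c\lambda\Bigl[(d-1)\sum_{j=1}^m t_j-(m-1)d\Bigr]-c^2,
\qquad t_j=\E_P(\lambda R_j)^{-\beta_j}.
\end{equation}

Each $t_j$ depends on the distribution of one group only, so it can be computed under the product distribution. The weighted inequality of arithmetic and geometric means gives
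\[
\lambda^2S=\sum_j\beta_j(\lambda R_j)^2\ge\prod_j(\lambda R_j)^{2\beta_j}.
\]
Under the product distribution the $R_j$ are independent. Therefore
\[
\frac{\alpha(\theta)}{\lambda}\le\prod_{j=1}^m t_j\le\Bigl(\frac1m\sum_{j=1}^mt_j\Bigr)^m ,
\]
and a) follows from \eqref{gain1}. By $\mathbf C$ we have $(\alpha(\theta)/\lambda)^{1/m}\ge d/(d-1)$. So the gain is at least $2cd\lambda-c^2=2c\kappa(d-1)a^*-c^2$, which proves b) and c). \qed

\medskip
In high dimension the factor $\kappa$ can be avoided, and the constant $(d-1)^2$ can itself be increased. Put
\[
\mu=\sqrt d\,a^*,\qquad Z_i=\max\bigl\{-d^{1/3},\min\{\mu Y_i,\,d^{1/3}\}\bigr\},
\]
and define
\begin{equation}\label{est2}
\delta_i^{(2)}=X_i-\mu\Bigl(Z_i-\frac{3}{8d}\,(Z_i^3+Z_i)\Bigr),\qquad i=1,\dots,d.
\end{equation}
Truncating a linear correction is the limited translation idea of Efron and Morris \cite{EM}. The cubic term will compensate for the contribution of the variance of $S$ to $\alpha(\theta)$.

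Until the end of the proof of Theorem~\ref{Th2}, the letter $C$ denotes absolute constants. We use two standard inequalities, which are the degree one case of the results in \cite{CW}. If a real random variable $\eta$, not necessarily centered, has a log-concave density and $s^2=\E\eta^2$, then
\begin{equation}\label{lc}
\E\eta^{16}\le Cs^{16},\qquad \Prob(|\eta|\le ts)\le Ct\quad(t>0).
\end{equation}

\begin{lem}\label{L1}
Let $\eta$ have a log-concave density, let $\ell>0$, and put $\xi=\min(\eta^2,\ell)$ and $v=\E\xi$. Then $\E\xi^r\le Cv^r$ for $1\le r\le8$, and $\E(v/\xi)^{1/4}\le C$.
\end{lem}

{\bf Proof.}
Let $\nu=\min(s^2,\ell)$, so that $v\le\nu$. For $0<t<1$, the event $\xi\le t\nu$ implies $\eta^2\le ts^2$. Hence $\Prob(\xi\le t\nu)\le C\sqrt t$. Taking for $t$ a small absolute constant, we get $\nu\le Cv$. Now \eqref{lc} gives $\E\xi^8\le C\nu^8\le Cv^8$, and the lower moments follow by H\"older's inequality. Finally, $\Prob((v/\xi)^{1/4}>u)\le Cu^{-2}$ for $u>1$, and this bound is integrable. \qed

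\begin{thm}\label{Th2}
There is an absolute constant $C_0$ such that the following holds for all $d\ge2$.

a) For every family \eqref{den}--\eqref{id} and every set $\Theta$ satisfying $\mathbf C$,
\[
\Delta_P(\theta,\delta^{(2)})\ge\Bigl(d^2-\frac32\,d-C_0\Bigr)a^{*2}
\qquad\text{for all }\theta\in\Theta,\ P\in\cP(\theta).
\]

b) For $d>2C_0+2$ this bound is strictly larger than $(d-1)^2a^{*2}$.

c) The coefficient in a) cannot be replaced by a number larger than $d^2-\frac32d+C_0$, whatever estimate is used, even if the components are known to be independent.
\end{thm}

{\bf Proof.}
Put $\xi_i=Z_i^2=\min(\mu^2Y_i^2,d^{2/3})$ and
\[
v_i=\E\xi_i,\qquad M=\sum_iv_i,\qquad \sigma^2=\sum_i\Var\xi_i,\qquad H=\sum_i(v_i-1)^2 .
\]
These quantities depend only on the marginals, and Lemma~\ref{L1} applies to each $\xi_i$.

\emph{Step 1: the gain in terms of moments.}
Let $p(z)=-3(z^3+z)/(8d)$. The $i$-th component of \eqref{est2} involves only $X_i$. So for every $P\in\cP(\theta)$ the identity \eqref{id} gives $\Delta_P(\theta,\delta^{(2)})=\mu^2\sum_i\E V_i$, where
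\[
V_i=2\bigl(1+p'(Z_i)\bigr)\mathbf 1\{\xi_i<d^{2/3}\}-\bigl(Z_i+p(Z_i)\bigr)^2 .
\]
For any fixed $d$, the variable $V_i$ is bounded by a constant depending only on $d$. By enlarging $C_0$, it is therefore enough to prove a) for $d$ above an absolute threshold. In particular we assume $d\ge64$.

Direct calculation gives
\[
2(1+p'(z))-(z+p(z))^2=2-z^2+\frac{3}{4d}(z^2-1)^2-\frac3{2d}-p^2(z).
\]
Moreover, $p'\le0$, $p^2(Z_i)\le Cd^{-2}(1+\xi_i^3)$ and $\mathbf 1\{\xi_i=d^{2/3}\}\le d^{-2}\xi_i^3$. Since $\sum_i\E(\xi_i-1)^2=\sigma^2+H$, Lemma~\ref{L1} yields
\begin{equation}\label{step1}
\sum_i\E V_i\ge2d-M+\frac{3(\sigma^2+H)}{4d}-\frac32-\frac C{d^2}\sum_i(1+v_i^3).
\end{equation}

\emph{Step 2: a consequence of condition $\mathbf C$.}
We show that
\begin{equation}\label{step2}
M\le d+\frac{3\sigma^2}{4d}+\frac C{d^2}\sum_iv_i^3 .
\end{equation}
We may assume $M>d$. In this step all expectations are taken under the product distribution. Put
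\[
\zeta=\frac1M\sum_i(\xi_i-v_i),\qquad \rho=\frac1{M^3}\sum_iv_i^3\le1 .
\]
Since $M(1+\zeta)\le\mu^2S$, condition $\mathbf C$ implies
\begin{equation}\label{fromC}
\sqrt{M/d}\le\E(1+\zeta)^{-1/2}.
\end{equation}

The weights $\omega_i=v_i/M$ sum to one and satisfy $\omega_i\le d^{-1/3}\le1/4$. Also $1+\zeta=\sum_i\omega_i\xi_i/v_i\ge\prod_i(\xi_i/v_i)^{\omega_i}$. By independence, Jensen's inequality and Lemma~\ref{L1},
\begin{equation}\label{inv}
\E(1+\zeta)^{-1}\le\prod_i\E(v_i/\xi_i)^{\omega_i}\le\prod_i\bigl(\E(v_i/\xi_i)^{1/4}\bigr)^{4\omega_i}\le C.
\end{equation}
The Cauchy--Schwarz inequality gives $(\sum_iv_i^2)^2\le M\sum_iv_i^3=M^4\rho$. Using independence and Lemma~\ref{L1} again, we obtain
\begin{equation}\label{mom}
\E\zeta^2=\frac{\sigma^2}{M^2}\le C\sqrt\rho,\qquad|\E\zeta^3|\le C\rho,\qquad\E\zeta^8\le C\rho^2 .
\end{equation}
The last bound uses the Marcinkiewicz--Zygmund inequality in the form $\|\sum_i\eta_i\|_{L^8}^2\le C\sum_i\|\eta_i\|_{L^8}^2$ for independent centered $\eta_i$.

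For all $t>-1$,
\[
(1+t)^{-1/2}\le1-\frac t2+\frac38t^2-\frac5{16}t^3+C\,t^4(1+t)^{-1/2}.
\]
Indeed, the Taylor remainder divided by $t^4(1+t)^{-1/2}$ extends continuously to $t=0$ and has finite limits at $-1$ and $+\infty$. By \eqref{inv}, \eqref{mom} and the Cauchy--Schwarz inequality, $\E\zeta^4(1+\zeta)^{-1/2}\le C\rho$. So \eqref{fromC} gives
\[
\sqrt{M/d}\le1+\frac{3\sigma^2}{8M^2}+C\rho .
\]
We square this and use $\sigma^4/M^4\le C\rho$ and $\rho\le1$ to get $M/d\le1+3\sigma^2/(4M^2)+C\rho$. As $M>d$, this proves \eqref{step2}.

\emph{Step 3: conclusion.}
When \eqref{step2} is inserted in \eqref{step1}, the terms with $\sigma^2$ cancel. Since $v_i\le d^{2/3}$, we have $v_i^3\le8+4d^{2/3}(v_i-1)^2$, as one sees by treating $v_i\le2$ and $v_i>2$ separately. Therefore
\[
\sum_i\E V_i\ge d-\frac32-\frac Cd+\Bigl(\frac3{4d}-\frac C{d^{4/3}}\Bigr)H .
\]
The last term is nonnegative once $d$ exceeds an absolute threshold. Multiplying by $\mu^2=da^{*2}$ proves a), and b) follows.

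For c), take independent $\mathcal N(\theta_i,1)$ components, $\Theta=\{0\}$ and
\[
a^*=\alpha(0)=\frac{\Gamma((d-1)/2)}{\sqrt2\,\Gamma(d/2)}.
\]
No gain can exceed the risk of $X$, which is $d$. By Stirling's formula, $a^{*-2}=d-\frac32+O(1/d)$. Hence $d=(d^2-\frac32d+O(1))a^{*2}$, which gives c). \qed

\medskip
We now drop condition $\mathbf C$. Let $G$ be a graph on $\{1,\dots,d\}$ whose edges mark the pairs that may be dependent. Denote by $\cP_G(\theta)$ the set of $P\in\cP(\theta)$ under which $X_i$ and $X_j$ are independent for all distinct nonadjacent $i,j$. Only pairwise independence is required.

We call $w\in[0,1]^d$ a vector of \emph{$G$-weights} if
\begin{equation}\label{w}
\Var\sum_iw_i\eta_i\le\sum_iw_i\Var\eta_i
\end{equation}
for all square integrable $\eta_1,\dots,\eta_d$ that are uncorrelated on nonadjacent pairs. The total weight $W=\sum_iw_i$ will take the place of the dimension.

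By \cite[Theorem 5]{Lovasz}, the Lov\'asz number $\vartheta(G)$ is the maximum of $\sum_i\langle u_0,u_i\rangle^2$ over unit vectors $u_0,u_1,\dots,u_d$ such that $u_i\perp u_j$ for all adjacent $i,j$. It equals $d$ for the graph without edges and $1$ for the complete graph. The next lemma restates arguments from \cite{Lovasz} in terms of variances.

\begin{lem}\label{L2}
There are $G$-weights with $W=\vartheta(G)$. If the vertices of $G$ cannot be covered by two cliques, there are $G$-weights with $W>2$.
\end{lem}

{\bf Proof.}
We may take the $\eta_i$ centered. Choose maximizing vectors and put $w_i=\langle u_0,u_i\rangle^2$ and $\Xi=\sum_i\langle u_0,u_i\rangle\eta_iu_i$. Then $\sum_iw_i\eta_i=\langle u_0,\Xi\rangle$. For $i\ne j$, either $u_i\perp u_j$ or $\E\eta_i\eta_j=0$. So $\E\norm\Xi^2=\sum_iw_i\E\eta_i^2$, and \eqref{w} follows.

If two cliques do not cover the vertices, the complement of $G$ is not bipartite. It then contains a cycle of odd length $n\ge3$. Put $W=1+1/\cos(\pi/n)>2$, and let $w_i=W/n$ on the cycle and $w_i=0$ elsewhere. Let $A$ be the adjacency matrix of the cycle and $J$ the $n\times n$ matrix of ones. The circulant matrix
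\[
I+\frac{A}{2\cos(\pi/n)}-\frac Wn\,J
\]
has eigenvalues $0$ and $1+\cos(2\pi l/n)/\cos(\pi/n)\ge0$, $1\le l<n$. The trace of its product with the covariance matrix of the $\eta_i$ on the cycle is therefore nonnegative. This trace equals $\sum\Var\eta_i-(W/n)\Var\sum\eta_i$, with both sums over the cycle, which proves \eqref{w}. \qed

\medskip
Adding a constant to $b$ changes only $\psi$. We may thus assume that $b(x_0)=0$ for some $x_0\in\cX$, and we put $B(x)=\int_{x_0}^xb(t)\,dt\ge0$. In place of $\mathbf C$ we use a condition on the family alone:

\smallskip
\noindent $\mathbf{D}$: \emph{for some $q,\gamma,L>0$ one has $ab^2\le qB+L$ and $b^2\le L(1+B)^\gamma$ on $\cX$.}
\smallskip

\noindent Given $G$-weights $w$ and constants $c>0$, $\tau\ge1$, define
\begin{equation}\label{est3}
\delta^{(3)}_i=X_i-\frac{c\,w_iY_i}{(\tau+T)^\gamma},\qquad T=\sum_{i=1}^dw_iB(X_i).
\end{equation}
A large constant in the denominator lets moment bounds replace an exact identity; this device goes back to \cite{Stein,JS,Brown66}. Let $L_1$ be any constant such that $\sum_iw_i^2Y_i^2\le L_1(1+T)^\gamma$ identically. Under $\mathbf D$ one can take $L_1=L\sum_{w_i>0}w_i^{2-\gamma}$, because $w_i(1+B(X_i))\le1+T$.

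\begin{thm}\label{Th3}
a) Let $\mathbf D$ hold. There are constants $\tau_0$ and $C_1$, depending only on $q,\gamma,L,L_1,w,c$, such that for $\tau\ge\tau_0$, all $\theta$ and all $P\in\cP_G(\theta)$,
\[
\Delta_P(\theta,\delta^{(3)})\ge\frac{2c(W-\gamma q)-c^2L_1-C_1\tau^{-1/2}}{(\tau+\E T)^{\gamma}} .
\]

b) If, in addition, $W>\gamma q$ and $0<c<2(W-\gamma q)/L_1$, then for large $\tau$ the gain is positive for all $\theta$ and all $P\in\cP_G(\theta)$. Such weights exist whenever $\vartheta(G)>\gamma q$.

c) Let the marginals be $\mathcal N(\theta_i,1)$, and let two cliques cover the vertices of $G$. If $\Delta_P(\theta,\delta)\ge0$ for all $\theta\in\R^d$ and all nonsingular normal $P\in\cP_G(\theta)$, then $\delta(x)=x$ for almost all $x$.
\end{thm}

{\bf Proof.}
In this proof the constants $C$ and $C_r$ do not depend on $\theta$, $P$ or $\tau$.

\emph{Step 1: marginal moments.}
We use the Chernoff--Cacoullos inequality \cite{Cac} for $f\in C^1(\cX)$:
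\begin{equation}\label{poinc}
\Var f(X_i)\le\E\,a(X_i)f'(X_i)^2 .
\end{equation}
It follows by applying \eqref{id} to the right side of $(f(x)-f(\theta_i))^2\le(x-\theta_i)\int_{\theta_i}^xf'(t)^2dt$. This argument also shows that $f(X_i)$ is square integrable when the right side of \eqref{poinc} is finite.

For $f=\sqrt{1+B}$, condition $\mathbf D$ gives $a(f')^2\le C$. So $F=f(X_i)-\E f(X_i)$ satisfies $\E F^2\le C$. Applying \eqref{poinc} to $F^j$, $j\ge2$, we get
\[
\E F^{2j}\le(\E F^j)^2+Cj^2\,\E F^{2j-2}.
\]
By induction, $\|F\|_{L^r}\le C_r$ for every $r$. Since $B(X_i)-\E B(X_i)=2F\,\E f(X_i)+F^2-\E F^2$, it follows that
\begin{equation}\label{Bmom}
\|B(X_i)-\E B(X_i)\|_{L^r}\le C_r\sqrt{1+\E B(X_i)}<\infty .
\end{equation}

Put $U_i=(X_i-\theta_i)Y_i$ and $s_i=\E\,a(X_i)Y_i^2\le q\,\E B(X_i)+L$. The identity \eqref{id} with $g=b$ gives $\E U_i=1$. With $g=(x-\theta_i)b^2$ it gives $\E U_i^2=s_i+2$. Together with \eqref{poinc} for $f=B$, this yields
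\begin{equation}\label{vars}
\Var U_i=s_i+1,\qquad\Var B(X_i)\le s_i .
\end{equation}

\emph{Step 2: proof of a) and b).}
Put $U=\sum_iw_iU_i$, $N=\tau+\E T$ and $\zeta=(T-\E T)/N$. Take $\tau_0=\max\{1,(L+1)W/q\}$. By \eqref{w} and \eqref{vars}, both $\Var U$ and $\Var T$ are at most $q\,\E T+(L+1)W\le qN$. Hence
\[
\E U=W,\qquad \E U\zeta=\frac{\Cov(U,T)}{N}\le q,\qquad\|U\|_{L^2}\le C\sqrt N .
\]
By \eqref{Bmom} and Minkowski's inequality, $\|\zeta\|_{L^r}\le C_rN^{-1/2}$.

Write $(1+\zeta)^{-\gamma}=1-\gamma\zeta+Q$. Since $1+\zeta\ge1/N$, we have
\[
0\le Q\le C\zeta^2+N^\gamma\,\mathbf 1\{\zeta<-1/2\}.
\]
Markov's inequality with $r\ge4(\gamma+1)$ now gives $\|Q\|_{L^2}\le C/N$. Consequently,
\[
\E\,U(1+\zeta)^{-\gamma}\ge W-\gamma q-CN^{-1/2},\qquad\E(1+\zeta)^{-\gamma}\le1+C/N .
\]
Expanding the square in the risk and using the definition of $L_1$, we find
\[
\Delta_P(\theta,\delta^{(3)})\ge N^{-\gamma}\bigl[2c\,\E\,U(1+\zeta)^{-\gamma}-c^2L_1\E(1+\zeta)^{-\gamma}\bigr].
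\]
As $N\ge\tau$, this proves a). Part b) follows from a) and Lemma~\ref{L2}.

\emph{Step 3: proof of c).}
We use Blyth's method in the form developed by Brown \cite{Brown71}. Split the vertices into two disjoint cliques, one of which may be empty. Let the $(i,j)$ entry of $\Sigma_0$ be $1$ if $i$ and $j$ lie in the same clique, and $0$ otherwise. This matrix has rank at most two. For $0<\varepsilon<1$ put $\Sigma_\varepsilon=(1-\varepsilon)\Sigma_0+\varepsilon I$. Then $\mathcal N_d(\theta,\Sigma_\varepsilon)$ is nonsingular and belongs to $\cP_G(\theta)$.

Let $g(x)=\delta(x)-x$. Under each of these distributions, the hypothesis gives
\begin{equation}\label{hyp}
\E\norm{g(X)}^2\le4d,\qquad\E\norm{g(X)}^2\le2\,\E\langle g(X),\theta-X\rangle .
\end{equation}
Let $u$ be a Lipschitz function on $\R^d$ with compact support. For $0\le\varepsilon<1$, let $\pi_\varepsilon$ be the convolution of $u^2$ with $\mathcal N_d(0,\Sigma_\varepsilon)$. For $\varepsilon>0$, let $\varphi_\varepsilon$ be the density of $\mathcal N_d(0,\Sigma_\varepsilon)$. Integration by parts gives
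\[
\int(\theta-x)\varphi_\varepsilon(x-\theta)u^2(\theta)\,d\theta
=2\int\varphi_\varepsilon(x-\theta)u(\theta)\Sigma_\varepsilon\nabla u(\theta)\,d\theta .
\]
We integrate \eqref{hyp} against $u^2(\theta)\,d\theta$ and apply the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{blyth}
\int\norm g^2\pi_\varepsilon\,dx\le16\int\norm{\Sigma_\varepsilon\nabla u}^2d\theta .
\end{equation}
By Fatou's lemma, \eqref{blyth} also holds for $\varepsilon=0$.

Write $x=x'+x''$ with $x'$ in the range of $\Sigma_0$ and $x''$ in its kernel. Take $u(x)=\chi_n(x')\omega(x'')$, where $\omega$ is any compactly supported Lipschitz function on the kernel and
\[
\chi_n(x')=\min\bigl\{1,(2-\ln\norm{x'}/\ln n)_+\bigr\}.
\]
Then $\Sigma_0\nabla u=\omega\,\Sigma_0\nabla\chi_n$. The range has dimension at most two, so $\int\norm{\nabla\chi_n}^2dx'\to0$ as $n\to\infty$. At the same time $\pi_0(x)\to\omega^2(x'')$ for every $x$. A second use of Fatou's lemma gives $\int\norm{g(x)}^2\omega^2(x'')\,dx=0$. Since $\omega$ is arbitrary, $g=0$ almost everywhere. \qed

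\section{Examples and corollaries}

We begin with a consequence of Theorem~\ref{Th1} that holds for every family \eqref{den}--\eqref{id}.

\begin{cor}
Let $X_1,\dots,X_d$ be an $l$-dependent sequence with $0\le l\le d-2$, and let $\mathbf C$ hold. Take the residue classes modulo $l+1$ as the groups. Then the estimate \eqref{est1} with $c=d\lambda$ has gain at least $(d-l-1)^2a^{*2}$ on $\Theta$.
\end{cor}

Indeed, the components in one class are mutually independent, and $\kappa(d-1)=d(1-1/d)^{l+1}\ge d-l-1$.

\bigskip
\textbf{Example 1.} Let the marginals be $\mathcal N(\theta_i,1)$, so that $a(x)=1$ and $b(x)=x$. We first show that the estimate \eqref{KPest} has to be changed for dependent observations.

Let $\Theta$ be the ball of radius $t\sqrt d$ about the origin. By Jensen's inequality, $\mathbf C$ holds with $a^*=((t+1)\sqrt d)^{-1}$. Take $\theta=(t,\dots,t)$ and $X_1=\dots=X_d=t+\eta$, where $\eta$ has the standard normal density $\varphi$. Then
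\[
\Delta_P(\theta,\delta^*)=2c\sqrt d\;\E\,\eta\operatorname{sign}(t+\eta)-c^2=4c\sqrt d\,\varphi(t)-c^2 .
\]
For $c=(d-1)a^*$ and large $t$ this is negative. By continuity it stays negative for nearby nonsingular correlation matrices.

The same example explains why $\mathbf C$ is computed under the product distribution. Here $\E_PS^{-1/2}=\infty$. A condition stated under $P$ would allow arbitrarily large $a^*$, although no gain can exceed $d$.

For the normal family $B(x)=x^2/2$, and $\mathbf D$ holds with $q=2$ and $\gamma=1$. We can take $L_1=2$. Theorem~\ref{Th3} and Lemma~\ref{L2} give the following result.

\begin{cor}\label{Cor2}
Let the marginals be $\mathcal N(\theta_i,1)$ and let $\Theta=\R^d$. Then

a) an estimate with positive gain for all $\theta$ and all $P\in\cP_G(\theta)$ exists if and only if the vertices of $G$ cannot be covered by two cliques;

b) for $G$-weights with $W>2$, $c=(W-2)/2$ and $\tau\ge\tau_0$,
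\[
\Delta_P(\theta,\delta^{(3)})\ge\frac{(W-2)^2-2C_1\tau^{-1/2}}{2\tau+W+\sum_iw_i\theta_i^2}.
\]
\end{cor}

\begin{rem}
For the graph without edges, a) is Stein's condition $d\ge3$. For the complete graph, it shows that Theorems~\ref{Th1} and \ref{Th2} need some restriction on $\Theta$. For the pentagon, Lemma~\ref{L2} gives $W=\sqrt5$, so improvement is possible although no three components are known to be pairwise independent. Inequality \eqref{w} with $W>2$ is a weighted form of Bock's condition $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$ \cite{Bock}, holding for all covariance matrices allowed by $G$ at once.
\end{rem}

\bigskip
\textbf{Example 2.} Let the marginals be $Gamma(\theta_i,1)$, so that $a(x)=x$ and $b(x)=\ln x$. Here $\E Y_i^2=\Gamma''(\theta_i)/\Gamma(\theta_i)$. By Jensen's inequality, $\mathbf C$ holds on every compact subset of $(0,\infty)^d$.

\begin{cor}
Let $d\ge2$, let $\Theta\subset(0,\infty)^d$ be compact, and put $a^*=\inf_\Theta\alpha$. For every $\theta\in\Theta$ and every joint distribution with $Gamma(\theta_i,1)$ marginals,

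a) the estimate \eqref{est1} with $m=d$ and $c=d\lambda$ gains more than $e^{-2}(d-1)^2a^{*2}$;

b) the estimate \eqref{est2} gains at least $(d^2-\frac32d-C_0)a^{*2}$.
\end{cor}

\begin{rem}
In any family, the stronger condition $\sup_\Theta\E S\le a^{*-2}$ allows the usual linear rule $X-da^{*2}Y$. By \eqref{id} it gains at least $d^2a^{*2}$ under any dependence. The Gamma family shows that such rules are not enough under $\mathbf C$.

Let $\Theta$ consist of the $d$ permutations of $(\varepsilon,1,\dots,1)$. As $\varepsilon\to0$, the variable $\varepsilon\sqrt S$ converges in distribution to a standard exponential variable. By Fatou's lemma, $\liminf\varepsilon^2\E S\ge2$ and $a^*/\varepsilon\to\infty$. The gain of any rule $X_i-c_iY_i$, averaged over $\Theta$, equals
\[
\sum_i\Bigl(2c_i-c_i^2\,\frac{\E S}{d}\Bigr)\le\frac{d^2}{\E S}=o(a^{*2}).
\]
\end{rem}

\bigskip
\textbf{Example 3.} Let $\cX=\R$, and suppose that $a(x)/|x|^p\to a_\pm\in(0,\infty)$ as $x\to\pm\infty$ for some $p<1$. Integration gives
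\[
|b(x)|\sim\frac{|x|^{1-p}}{a_\pm(1-p)},\qquad B(x)\sim\frac{|x|^{2-p}}{a_\pm(1-p)(2-p)} .
\]
So $\mathbf D$ holds with $\gamma=2(1-p)/(2-p)$ and any $q>(2-p)/(1-p)$. The product $\gamma q$ can be taken arbitrarily close to $2$. Theorem~\ref{Th3} and Lemma~\ref{L2} then give the same sufficient condition as in the normal case.

\begin{cor}
For these families, suppose that the vertices of $G$ cannot be covered by two cliques. Then, for suitable $w$, $c$ and $\tau$, the estimate \eqref{est3} has positive gain for all $\theta\in\R^d$ and all $P\in\cP_G(\theta)$.
\end{cor}

\section{Conclusion}

Under condition $\mathbf C$, the marginal distributions alone suffice for a uniform improvement of the unbiased estimate in every family of Hudson's class. The best gain that can be guaranteed in terms of $a^*$ is $(d^2-\frac32d+O(1))a^{*2}$, whether the components are independent or arbitrarily dependent. Without condition $\mathbf C$, Corollary~\ref{Cor2} describes exactly the dependency graphs that allow an improvement for normal marginals.

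Two questions are not settled here. We have not evaluated $C_0$, and for small $d$ we do not know whether the full gain $(d-1)^2a^{*2}$ can be kept under arbitrary dependence. Also, the Gamma family does not satisfy $\mathbf D$, so Theorem~\ref{Th3} does not cover it.

\end{document}
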